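\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{mydef}{Definition}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{mylem}{Lemma}
\newtheorem{mythr}{Theorem}
\newtheorem{mycor}{Corollary}

\begin{document}

\title{\LARGE Latch-Up and the Asymptotically Sharp Horizon for Global Stability of Robust Data-Driven MPC on Stable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust data-driven model predictive control (MPC) with terminal ingredients, as formulated by Yang, Bai, Wang, and Shi, is feasible at every state, but its stability guarantee is local. This paper determines how far the guarantee can be made global for open-loop stable plants with bounded inputs and small measurement noise. We first show that the scheme can latch up: on a slow third-order lag with a terminal equality constraint and a horizon of up to nearly two time constants, it holds the input at its bound forever from an open set of initial conditions. We then consider plants of order $n$ and spectral radius at most $\rho<1$ with symmetric input constraints. The shortest horizon, in excess of the initialization length, that ensures global practical exponential stability for every such plant and every admissible design is $(1+o(1))\,n(1+\rho)/(1-\rho)$ as $n\to\infty$, uniformly in $\rho$. The lower bound uses one input and $n$ outputs, and single-output plants attain the same constant in the fast-sampling limit. Both bounds are extended to account for the size of the terminal set.
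\end{abstract}

\section{Introduction}
Terminal costs and terminal sets are the standard means of making model predictive control (MPC) stabilizing with a short horizon \cite{RMD}. When no model is available, Willems' fundamental lemma \cite{Willems} allows the predictions to be generated from a Hankel matrix of recorded data \cite{Coulson}. Since noisy data do not describe the plant exactly, robust formulations add a penalized slack variable to the data equation.

Berberich et al.\ \cite{B20} proved practical exponential stability of such a scheme with a terminal equality constraint. General terminal ingredients were designed from data in \cite{B21}, and robustness was derived from the inherent robustness of nominal MPC in \cite{B22}. Bongard et al.\ \cite{Bongard} removed the terminal ingredients, with a horizon and a noise bound that depend on a prescribed region of attraction. These results are surveyed in \cite{Overview}. Recently, Yang et al.\ \cite{YBWS} designed terminal ingredients from noisy data and proved practical exponential stability of the one-step scheme near the equilibrium. Their only requirement on the horizon is $L\ge l+n$, where $l$ is the initialization length and $n$ is the plant order.

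As observed in \cite{YBWS}, the slack makes the optimization problem feasible at every state. The controller thus returns an input even where the nominal problem has no solution, and the above results on schemes with terminal constraints do not describe what happens there. For an open-loop stable plant it is natural to expect global stability. The zero input achieves it, and so do classical model-based schemes \cite{RM,ZM}. A penalized relaxation of the initial condition can also give stability under large disturbances when the penalty is suitably chosen \cite{KZ}. On the other hand, global stability of a given linear MPC loop is undecidable in general \cite{Lofberg}, which makes explicit conditions desirable.

Two difficulties arise. First, where the nominal problem is infeasible, the slack penalty dominates the stage cost, and the usual Lyapunov argument gives no information. Second, a horizon condition as simple as $L\ge l+n$ must not involve the conditioning of the unknown plant, so the usual norm estimates on matrix powers cannot be used. Our contributions are the following. They concern stable plants, bounded inputs, and sufficiently small noise.
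\begin{enumerate}
\item We show that the scheme can \emph{latch up}, i.e., keep the input saturated forever. This happens for the plant $(1-\rho)^3/(z-\rho)^3$ with $\rho$ close to one and a terminal equality constraint, for horizons up to nearly $2/(1-\rho)$ and all admissible weights. For shorter horizons, it happens for every terminal set whose outputs stay a fixed amount below the saturated steady-state output (Theorem~\ref{th:lag}).
\item Let $\mu=(1+\rho)/(1-\rho)$ and $n\ge3$. For every horizon with $n\le L-l<\mu(n-5\sqrt{n\ln n})$, we construct a plant with one input, $n$ outputs, and spectral radius $\rho$ that latches up for all sufficiently small terminal sets. For odd $n$, one output suffices under fast sampling (Theorem~\ref{th:lower}).
\item For symmetric input constraints, we prove that $L-l\ge\mu(n+O(n^{1/3}\ln^{2/3}n))$ gives global practical exponential stability for every plant of order $n$ and spectral radius at most $\rho$ (Theorem~\ref{th:upper}). The threshold $\mu n$ is therefore asymptotically sharp (Corollary~\ref{cor}).
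\end{enumerate}

Section~\ref{sec:pre} recalls the scheme and states the problem. Section~\ref{sec:main} presents the results and compares them with earlier work. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\textit{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\|x\|_P^2=x^\top Px$. The vector $x_{[a,b]}$ stacks $x_a,\dots,x_b$, and $H_L(x)$ is the Hankel matrix with columns $x_{[j,j+L-1]}$. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Sums and differences of sets are taken elementwise. The class $\mathcal K_\infty$ has its usual meaning.

\section{Preliminaries}\label{sec:pre}
\subsection{System Description}
Consider a controllable and observable plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
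with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, and $y_k\in\mathbb R^{n_y}$. Throughout, the spectral radius of $A$ is at most $\rho\in(0,1)$, and
\[
\mu\triangleq\frac{1+\rho}{1-\rho}.
\]
The setpoint is the origin, and the input set $\mathbb U$ is compact and convex with $0\in\mathrm{int}(\mathbb U)$. Let $l$ be at least the observability index. The $l$ outputs generated from a state $x$ by an input sequence $v$ are $\mathcal O_lx+\mathcal T_lv$, where $\mathcal O_l$ has full column rank. The extended state $\xi_k=(u_{[k-l,k-1]},y_{[k-l,k-1]})$ determines $x_k$ linearly. It obeys $\xi_{k+1}=\tilde A\xi_k+\tilde Bu_k$ and $y_k=\tilde C\xi_k+\tilde Du_k$, as in \cite{B21,YBWS}.

An offline trajectory $(u^d,y^d)$ is recorded with outputs $\tilde y^d_k=y^d_k+\varepsilon^d_k$. Online, $\tilde y_k=y_k+\varepsilon_k$ is measured. The noise is arbitrary subject to $\|\varepsilon^d_k\|,\|\varepsilon_k\|\le\bar\varepsilon$.

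\subsection{Two Known Results}
\begin{mylem}[\cite{Willems}]\label{le:willems}
If $u^d$ is persistently exciting of order $m+n$, i.e., $H_{m+n}(u^d)$ has full row rank, then the trajectories of \eqref{eq:plant} of length $m$ are exactly the pairs $(H_m(u^d)\alpha,H_m(y^d)\alpha)$.
\end{mylem}

\begin{mylem}[\cite{BD}]\label{le:bd}
If $F(z)=\sum_{j\ge0}f_jz^j$ is a real rational function of degree at most $n$ without poles in $|z|\le1$, then $\sum_j|f_j|\le(2n+1)\max_{|z|=1}|F(z)|$.
\end{mylem}

We will apply Lemma~\ref{le:bd} on circles of radius $\nu$ and $1/\nu$, where $\nu=(\mu+\theta)/(\mu-\theta)$ and $\theta\in(0,1)$. Let $b(z)=(z-\rho)/(1-\rho z)$. Direct computation and convexity of $\artanh$ on $[0,1)$ give $1<\nu<1/\rho$ and
\begin{equation}\label{eq:mobius}
\begin{gathered}
b(\nu)=\frac1{b(1/\nu)}=\frac{1+\theta}{1-\theta}=e^{2\artanh\theta},\\
2\theta\le\mu\ln\nu\le2\artanh\theta .
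\end{gathered}
\end{equation}

\subsection{Robust Data-Driven MPC with Terminal Ingredients}
At time $t$, the scheme of \cite{YBWS} solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\bar\alpha,\bar\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\|\bar\xi_L\|_P^2\nonumber\\
&\quad+w_\alpha\|\bar\alpha\|^2+w_\sigma\|\bar\sigma\|^2\\
\mathrm{s.t.}\ &\begin{bmatrix}\bar u\\ \bar y+\bar\sigma\end{bmatrix}=\begin{bmatrix}H_{L+l}(u^d)\\ H_{L+l}(\tilde y^d)\end{bmatrix}\bar\alpha,\label{eq:data}\\
&(\bar u_{[-l,-1]},\bar y_{[-l,-1]})=\tilde\xi_t,\label{eq:init}\\
&\bar\xi_L\triangleq(\bar u_{[L-l,L-1]},\bar y_{[L-l,L-1]})\in\Sigma_f,\\
&\bar u_k\in\mathbb U,\quad 0\le k<L,\label{eq:input}
\end{align}
\end{subequations}
and applies $u_t=\bar u_0^*$. Here $\tilde\xi_t$ is the measured extended state, $w_\alpha=\lambda_\alpha\bar\varepsilon^{\beta_\alpha}$, and $w_\sigma=\lambda_\sigma\bar\varepsilon^{-\beta_\sigma}$. The following conditions are taken from \cite{YBWS}.

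\begin{myass}\label{as}
\begin{enumerate}
\item $L\ge l+n$, and $u^d$ is persistently exciting of order $L+l+n$.
\item $Q,R,P\succ0$, $\lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma>0$, and $\beta_\alpha+\beta_\sigma<2$.
\item $\Sigma_f=\{\xi:\|\xi\|_P^2\le r\}\subseteq\mathbb U^l\times\mathbb R^{ln_y}$ for some $r\ge0$. There is a gain $K$ such that, for all $\xi\in\Sigma_f$, the input $u=K\xi$ lies in $\mathbb U$ and
\[
\|\tilde A\xi+\tilde Bu\|_P^2\le\|\xi\|_P^2-\|u\|_R^2-\|\tilde C\xi+\tilde Du\|_Q^2 .
\]
\end{enumerate}
\end{myass}

A \emph{design} is a choice of $l$, $L$, the offline trajectory, the weights, the exponents, and the terminal ingredients that satisfies Assumption~\ref{as}. The level $r=0$ gives the terminal equality constraint. The design is held fixed as $\bar\varepsilon\to0$, so that
\begin{equation}\label{eq:weights}
w_\alpha\to0,\qquad w_\sigma\to\infty,\qquad \bar\varepsilon^2w_\sigma/w_\alpha\to0 .
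\end{equation}
We write $M\triangleq L-l$ and $E\triangleq H_{L+l}(\varepsilon^d)$, and note that $\|E\|=O(\bar\varepsilon)$. For $\bar\varepsilon>0$, Problem \eqref{eq:mpc} has a unique solution for every $\tilde\xi_t$.

\subsection{Problem Formulation}
\begin{mydef}\label{def:gpes}
The closed loop is globally practically exponentially stable if there are $c,\bar\varepsilon_{\max}>0$, $\lambda\in(0,1)$, and $d\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:gpes}
\|\xi_t\|\le c\lambda^t\|\xi_0\|+d(\bar\varepsilon),\qquad t\ge0,
\end{equation}
for all $\bar\varepsilon\in(0,\bar\varepsilon_{\max}]$, all admissible noise, and every initial trajectory $\xi_0$ of \eqref{eq:plant}.
\end{mydef}

The estimate \eqref{eq:gpes} is proved in \cite[Theorem 2]{YBWS} for small $\xi_0$. Our examples violate it in a strong sense. For $n_u=1$, let $x^\star=(I-A)^{-1}B$ and $\xi^\star$ be the steady state and the extended steady state under the input $u\equiv1$.

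\begin{mydef}
Let $\mathbb U=[-1,1]$. The closed loop latches up if there is a neighborhood of $\xi^\star$ such that, for all sufficiently small $\bar\varepsilon>0$, all admissible noise, and all $\xi_0$ in this neighborhood, $u_t=1$ for every $t\ge0$.
\end{mydef}

To measure the size of the terminal set, let $\mathcal X_m$ be the set of states that can be steered to the origin in $m$ steps with inputs in $\mathbb U$, and let
\[
\mathcal X_f\triangleq\{x:(v,\mathcal O_lx+\mathcal T_lv)\in\Sigma_f\text{ for some }v\}.
\]
This compact convex set consists of the states at which an admissible terminal window can begin. If $r=0$, then $\mathcal X_f=\mathcal X_0=\{0\}$.

We study the following problem: \textit{Given only $n$ and $\rho$, find the shortest horizon that makes every design globally practically exponentially stable, and determine how much a terminal set can shorten it.}

\section{Main Results}\label{sec:main}
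Section~\ref{sec:crit} reduces latch-up to a sign condition, and Section~\ref{sec:lag} verifies this condition for a third-order lag. Sections~\ref{sec:low} and~\ref{sec:up} give the lower and upper bounds on the horizon. Section~\ref{sec:disc} discusses their scope.

\subsection{A Criterion for Latch-Up}\label{sec:crit}
Let $\mathbb U=[-1,1]$ and $ln_y=n$, so that $\mathcal O_l$ is invertible. Define
\begin{equation}\label{eq:Pi}
\begin{aligned}
\Pi&\triangleq S+A^LS(A^L)^\top,\qquad S\triangleq(\mathcal O_l^\top\mathcal O_l)^{-1},\\
\mathcal Z&\triangleq A^Mx^\star+\sum_{j=0}^{M-1}A^jB\,\mathbb U-\mathcal X_f .
\end{aligned}
\end{equation}
The compact convex set $\mathcal Z$ contains the amounts by which a plan from $x^\star$ can miss the terminal set. Let $z^\star$ minimize $\|z\|_{\Pi^{-1}}$ over $\mathcal Z$, and put $p^\star\triangleq\Pi^{-1}z^\star$.

\begin{mypro}\label{pr:crit}
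Suppose that Assumption~\ref{as} holds, $\mathbb U=[-1,1]$, and $ln_y=n$. If $0\le k<M$ and
\begin{equation}\label{eq:sign}
(p^\star)^\top A^{M-1-k}B<0,
\end{equation}
then $\bar u_k^*=1$ whenever $\bar\varepsilon$ and $\|\xi_t-\xi^\star\|$ are sufficiently small. In particular, if \eqref{eq:sign} holds for $k=0$, the closed loop latches up.
\end{mypro}
\textit{Proof}: See Appendix~\ref{ap:crit}.

For a given terminal set, condition \eqref{eq:sign} involves neither the data nor the cost and regularization parameters. These affect only how small $\bar\varepsilon$ and the neighborhood must be.

\subsection{Latch-Up of a Third-Order Lag}\label{sec:lag}
\begin{mythr}\label{th:lag}
Consider the plant with transfer function $(1-\rho)^3/(z-\rho)^3$, with $\mathbb U=[-1,1]$ and $l=3$.
\begin{enumerate}
\item For every $T\in(0,2)$, there is $\rho_0<1$ such that, if $\rho>\rho_0$, every design with $r=0$ and $6\le L\le T/(1-\rho)$ latches up.
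\item For every $\eta\in(0,1)$, there is $c_\eta>0$ such that every design with $6\le L\le c_\eta/(1-\rho)$ latches up, provided that all output entries of all points of $\Sigma_f$ lie in $[-\eta,\eta]$.
\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{ap:lag}.

This plant has no zeros and a nonnegative impulse response. Its output is at $1$ and the setpoint is $0$, yet the controller applies the largest positive input. The proof establishes \eqref{eq:sign} for all $k<M$. Hence the $n$-step implementation of \eqref{eq:mpc}, studied for $r=0$ in \cite{B22}, latches up as well.

\subsection{Lower Bound on the Prediction Horizon}\label{sec:low}
For $n\ge3$, define
\[
\underline n\triangleq n-5\sqrt{n\ln n},\qquad
\underline M\triangleq\max\Big\{\frac{n-1}{1-\rho},\ \mu\underline n\Big\}.
\]
The examples rest on impulse responses that are negative just before a given time and have most of their mass after it.

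\begin{mylem}\label{le:poly}
Let $n\ge3$.
\begin{enumerate}
\item For every integer $1\le m<\underline M$, there is a real polynomial $\pi$ of degree $n-1$ with $\pi(m-1)<0$ and
\[
\sum_{j\ge m}\pi(j)\rho^j>\sum_{0\le j<m}|\pi(j)|\rho^j .
\]
\item For $0<T<\max\{n-1,2\underline n\}$, there is a real polynomial $\pi$ of degree $n-1$ with $\pi(T)<0$ and
\[
\int_T^\infty\pi(t)e^{-t}dt>\int_0^T|\pi(t)|e^{-t}dt .
\]
\end{enumerate}
\end{mylem}
\textit{Proof}: See Appendix~\ref{ap:poly}.

\begin{mythr}\label{th:lower}
Let $n\ge3$ and $\mathbb U=[-1,1]$.
\begin{enumerate}
\item Let $\rho\in(0,1)$, and let $M\ge n$ and $M_f\ge0$ be integers with $M+M_f<\underline M$. There are $\delta>0$ and a plant of order $n$, with $n$ outputs and all poles at $\rho$, such that every design with $l=1$, $L=M+1$, and $\mathcal X_f\subseteq\mathcal X_{M_f}+\delta\mathbb B$ latches up.
\item Let $n$ be odd and $0<T<\max\{n-1,2\underline n\}$. There are $\delta,h_0>0$ and a continuous-time single-input single-output plant of order $n$, with all poles at $-1$, with the following property. For its zero-order-hold discretization with any period $h\le h_0$, every design with $l=n$, $L=\lfloor T/h\rfloor$, and $\mathcal X_f\subseteq\delta\mathbb B$ latches up.
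\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{ap:lower}.

The conditions on $\mathcal X_f$ hold for any terminal pair $(P,K)$ when $r$ is small. If $K$ is a deadbeat gain, i.e., it brings $x$ to zero in $n$ steps, then $\mathcal X_f\subseteq\mathcal X_{l+n}$ for \emph{every} admissible level $r$. The first part covers this case with $M_f=n+1$.

\begin{myrem}
Besides Assumption~\ref{as}, \cite[Theorem 2]{YBWS} requires a constraint qualification and the feasibility of a semidefinite program. Both hold in our examples, because $ln_y=n$. Near the origin no inequality constraint is active, the case $r=0$ being written as an equality. The equality constraints are independent, since any two extended states are joined by a trajectory. Moreover, the noise-free regressors $(\xi^d_k,u^d_k)$ span their space. By Finsler's lemma, any $(P,K)$ for which the decrease inequality in Assumption~\ref{as} is strict for all $\xi\ne0$ then strictly satisfies the program of \cite[Theorem 1]{YBWS} at $\bar\varepsilon=0$, with large equal multipliers. This persists for small noise.
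\end{myrem}

\subsection{Global Practical Exponential Stability}\label{sec:up}
The numbers of inputs and outputs are now arbitrary. Choose $\varsigma\ge1$ with $-\mathbb U\subseteq\varsigma\mathbb U$, taking $\varsigma=1$ for symmetric sets, and define
\[
\Lambda\triangleq\ln\big((1+\varsigma)(2n+1)^2\big),\quad
\overline M\triangleq\mu\big(n+n^{1/3}\Lambda^{2/3}+\Lambda\big).
\]
Under any admissible input, the state approaches the compact set $\mathcal R_\infty\triangleq\{\sum_{j\ge0}A^jBu_j:u_j\in\mathbb U\}$. The next lemma bounds the time needed to return from this set.

\begin{mylem}\label{le:return}
For every integer $m\ge\overline M$, we have $\mathcal R_\infty\subset\mathrm{int}(\mathcal X_m)$.
\end{mylem}
\textit{Proof}: See Appendix~\ref{ap:return}.

\begin{mythr}\label{th:upper}
Suppose that Assumption~\ref{as} holds and that $\mathcal X_{M_f}\subseteq\mathcal X_f$, which is always true for $M_f=0$. If
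\[
L-l+M_f\ge\overline M,
\]
then the closed loop is globally practically exponentially stable.
\end{mythr}
\textit{Proof}: See Appendix~\ref{ap:upper}.

The bound $\overline M$ does not depend on $B$, $C$, $D$, the eigenvectors of $A$, the weights, or the scale of $\mathbb U$. No constraint qualification is needed.

Let $M^\star(n,\rho)$ be the least integer $m\ge n$ with the following property: for every plant of order $n$ and spectral radius at most $\rho$, and every symmetric $\mathbb U$, every design with $L-l\ge m$ is globally practically exponentially stable. Theorems~\ref{th:lower} and~\ref{th:upper} with $M_f=0$ give the following answer to our problem.

\begin{mycor}\label{cor}
For $n\ge3$ and $\rho\in(0,1)$, we have $\underline M\le M^\star(n,\rho)\le\lceil\overline M\rceil$ with $\varsigma=1$. Hence $M^\star(n,\rho)/(\mu n)$ lies between two positive absolute constants, and
\[
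M^\star(n,\rho)=(1+o(1))\,n\,\frac{1+\rho}{1-\rho}\qquad(n\to\infty),
\]
uniformly in $\rho$.
\end{mycor}

For $\rho=e^{-h}$ we have $\mu h\to2$ as $h\to0$. Under fast sampling, the threshold is thus asymptotically $2n$ time constants, and the second part of Theorem~\ref{th:lower} attains it with one output.

\subsection{Discussion and Comparison with Existing Results}\label{sec:disc}
Our examples do not contradict the local theorem of \cite{YBWS} or the regional theorems of \cite{B20,B22}, since $x^\star$ lies outside the nominal feasible set. They show that a global version of \cite[Theorem 2]{YBWS}, valid for all designs, must replace $L\ge l+n$ by approximately $L\ge l+\mu n$. In the language of terminal sets, a set comparable to $\mathcal X_{M_f}$ is worth $M_f$ steps of horizon in both bounds.

Some restriction on the terminal set is necessary in Theorems~\ref{th:lag} and~\ref{th:lower}. For those plants, follow the idea of \cite{RM} and take $K=0$, $P=P_0+c\,\mathrm{blkdiag}(I_l,0)$, and $r=c$, where $P_0\succ0$ satisfies $\tilde A^\top P_0\tilde A-P_0+\tilde C^\top Q\tilde C\prec0$. These ingredients are admissible, and $\mathcal X_f$ contains any given bounded set for large $c$. Theorem~\ref{th:upper} then applies with $L=l+n$. Thus the terminal ingredients can decide global stability, in addition to tuning performance as in \cite{YBWS}.

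The passage from nominal to noisy stability in Theorem~\ref{th:upper} follows the continuity approach of \cite{B22}. Blaschke products have been used to bound matrix powers in terms of the spectrum in \cite{SRW}. The index $\mu n$ is known as the point beyond which the Taylor coefficients of $b^n$ decay rapidly \cite{SZ}. To our knowledge, the latch-up of \eqref{eq:mpc} and the role of $\mu n$ as its horizon threshold are new.

\section{Numerical Example}\label{sec:num}
Take the third-order lag with $\rho=0.9$, $L=6$, and $r=0$, in the coordinates of Appendix~\ref{ap:lag}. To three decimals, the solution of $\Pi p=\mathbf1$ is $p=(0.196,\,0.023,\,-0.140)$, and
\[
(p^\top A^je_3)_{j=0,1,2}=(-0.140,\,-0.355,\,-0.422).
\]
All three values are negative, so $p=p^\star$ and Proposition~\ref{pr:crit} applies.

The limiting slack explains the mechanism. It replaces the measured outputs $(1,1,1)$ by $(1.060,\,0.989,\,0.871)$, so the optimizer plans from an output that is already falling. Even under the largest input, this fictitious trajectory ends with $(0.196,\,0.023,\,-0.140)$ and overshoots the setpoint. The whole input range is therefore spent on braking. The actual output stays at $1$, and the same plan is computed at the next step.

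\section{Conclusion}\label{sec:con}
Feasibility at every state does not make robust data-driven MPC globally stabilizing, even for a third-order lag and arbitrarily accurate data. For stable plants with symmetric input constraints, the horizon that guarantees global practical exponential stability for all designs exceeds $l$ by asymptotically $n(1+\rho)/(1-\rho)$. This is a worst-case statement, and the admissible noise level is not quantified. The sharp constant for single-output plants at a fixed $\rho$ remains open.

\appendix
\subsection{Proof of Proposition~\ref{pr:crit}}\label{ap:crit}
\emph{Step 1: The smallest slack.} Call $(\bar u,\bar y,\sigma)$ \emph{admissible} if $(\bar u,\bar y+\sigma)$ is a trajectory of \eqref{eq:plant} and \eqref{eq:init}--\eqref{eq:input} hold with $\tilde\xi_t=\xi^\star$. Let $\sigma^-$ and $\sigma^+$ be the first and last $l$ samples of $\sigma$. The other samples are unconstrained, since $\bar y_{[0,M-1]}$ is free.

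The trajectory has state $x^\star+\mathcal O_l^{-1}\sigma^-$ at time $-l$. Its state at time $M$ is therefore
\[
x_M=A^L\mathcal O_l^{-1}\sigma^-+A^Mx^\star+\sum_{j=0}^{M-1}A^jB\bar u_{M-1-j}.
\]
The terminal constraint can be met if and only if $x_M-\mathcal O_l^{-1}\sigma^+\in\mathcal X_f$. Hence $\sigma$ belongs to an admissible triple if and only if
\[
z=\mathcal O_l^{-1}\sigma^+-A^L\mathcal O_l^{-1}\sigma^-\in\mathcal Z .
\]
For given $z$, the least value of $\|\sigma\|^2$ is $z^\top\Pi^{-1}z$. There is thus a unique admissible slack $\sigma^\star$ of least norm, and its last $l$ samples are $\mathcal O_l^{-\top}p^\star$.

\emph{Step 2: Convergence.} Take any sequence with $\bar\varepsilon\to0$, $\xi_t\to\xi^\star$, and admissible noise. By Lemma~\ref{le:willems}, the trajectory of an admissible triple with slack $\sigma^\star$ is generated by some $\alpha^\star$. Replace the initial window of the triple by $\tilde\xi_t$. Since $H_{L+l}(u^d)$ has full row rank, the new input is generated by a vector $\alpha^\star+o(1)$. Defining the slack by \eqref{eq:data} gives a feasible point of \eqref{eq:mpc} with slack $\sigma^\star+o(1)$.

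By \eqref{eq:weights}, the optimal cost is then at most $w_\sigma(\|\sigma^\star\|^2+o(1))$. Consequently,
\[
\limsup\|\bar\sigma^*\|\le\|\sigma^\star\|,\quad
\|\bar\alpha^*\|^2=O\Big(\frac{w_\sigma}{w_\alpha}\Big),\quad E\bar\alpha^*\to0 .
\]
The pair $(\bar u^*,\bar y^*+\bar\sigma^*-E\bar\alpha^*)$ is a trajectory with bounded input and bounded initial window, so $\bar y^*$ is bounded. Every limit point of $(\bar u^*,\bar y^*,\bar\sigma^*)$ is admissible. Uniqueness gives $\bar\sigma^*\to\sigma^\star$.

\emph{Step 3: Saturation.} Let $(u',y')$ be the response from rest to a unit impulse at time $k$, generated from the noise-free data by a fixed $\alpha'$. Consider the direction in which $\bar u$ changes by $u'$, $\bar\alpha$ changes by $\alpha'$, and $\bar y$ changes by $y'$ before time $M$ and is unchanged afterwards. By \eqref{eq:data}, the slack changes by
\[
\sigma'=(0,\dots,0,\mathcal O_lA^{M-1-k}B)+E\alpha' .
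\]
The initial and terminal windows do not change. The direction is therefore feasible whenever $\bar u_k^*<1$. The derivative of the cost along it, divided by $2w_\sigma$, equals
\[
(\bar\sigma^*)^\top\sigma'+O\big(1/w_\sigma+\sqrt{w_\alpha/w_\sigma}\big)\to(p^\star)^\top A^{M-1-k}B<0 .
\]
Optimality forces $\bar u_k^*=1$ eventually along the sequence. As the sequence was arbitrary, the first claim follows.

Finally, $\xi^\star$ is a stable equilibrium under $u\equiv1$. A trajectory that starts close enough to it never leaves the neighborhood in which $\bar u_0^*=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lag}}\label{ap:lag}
With the state $x_t=(y_t,y_{t+1},y_{t+2})$, we have
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\ \rho^3&-3\rho^2&3\rho\end{bmatrix},\qquad B=(1-\rho)^3e_3,
\]
$\mathcal O_l=I$, $\mathcal T_l=0$, and $x^\star=\mathbf1$. Let $x_f$ minimize $\|\mathbf1-x\|_{\Pi^{-1}}$ over $\mathcal X_f$. Put $z=\mathbf1-x_f$ and $p=\Pi^{-1}z$. The plan $u\equiv1$ shows that $z\in\mathcal Z$. It suffices to prove
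\begin{equation}\label{eq:allneg}
p^\top A^je_3<0,\qquad0\le j<M .
\end{equation}
Indeed, \eqref{eq:allneg} and the optimality of $x_f$ give $p^\top z'\ge p^\top z$ for all $z'\in\mathcal Z$. Then $p=p^\star$, and Proposition~\ref{pr:crit} applies.

\emph{Step 1: The terminal set in the second part.} Let $\rho\ge1/2$. Continue a terminal window starting at $x_f$ by the terminal controller. Since $\Sigma_f$ is invariant, $|u_t|\le1$ and $|y_t|\le\eta$ for all $t\ge0$. The impulse response is nonnegative with sum one. The free response from $x_f$ is therefore bounded by $2$.

This response is $\chi(t)\rho^t$ for a polynomial $\chi$ of degree at most two. With $t_1=\lceil1/(1-\rho)\rceil$, the values of $\chi$ at $0,t_1,2t_1$ are bounded by an absolute constant. Interpolation gives $\chi(t)-\chi(0)=O(1-\rho)$ for $t=1,2$. Thus
\begin{equation}\label{eq:xf}
x_f=y_0\mathbf1+O(1-\rho),\qquad|y_0|\le\eta .
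\end{equation}

\emph{Step 2: A sequence of counterexamples.} Suppose that no choice of $\rho_0$, respectively $c_\eta$, ensures \eqref{eq:allneg}. Then \eqref{eq:allneg} fails along a sequence with $\rho\to1$ and $\tau\triangleq L(1-\rho)\to\tau_0<2$, where $\tau_0=0$ in the second part. We may assume that either $L\to\infty$ or $L$ is constant.

By \eqref{eq:xf}, or because $x_f=0$ in the first part, $z$ is a positive multiple of $\mathbf1+\zeta$ with $L\|\zeta\|\to0$. A positive multiple of $p$ therefore maximizes
\begin{equation}\label{eq:obj}
2Lv^\top(\mathbf1+\zeta)-\|v\|^2-\|(A^L)^\top v\|^2
\end{equation}
over $v\in\mathbb R^3$.

\emph{Step 3: Coordinates.} Write $v^\top A^je_3=\pi(j)\rho^j$ for $j\in\mathbb Z$, where $\deg\pi\le2$. We use the coordinates
\[
m_0=\tfrac{\pi(-1)+\pi(0)}2,\quad m_1=\tfrac{\pi(L-1)+\pi(L)}2,\quad s=\tfrac L2\pi'' .
\]
The differences at the two ends are
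\begin{align*}
s_0&\triangleq\pi(0)-\pi(-1)=(m_1-m_0)/L-s,\\
s_1&\triangleq\pi(L)-\pi(L-1)=(m_1-m_0)/L+s .
\end{align*}
From $Ae_1=\rho^3e_3$ and $Ae_3=e_2+3\rho e_3$, we obtain $v=v^0$ and $(A^L)^\top v=\rho^Lv^1$, where
\[
v^i=\big(\rho^2(m_i-\tfrac{s_i}2),\ 2\rho(\tfrac sL-m_i),\ m_i+\tfrac{s_i}2\big).
\]
In particular, $Lv^\top\mathbf1=\tau(1-\rho)m_0+\tfrac12\tau(1+\rho)s_0+2\rho s$.

\emph{Step 4: The limit.} If $L\to\infty$, the coefficients of \eqref{eq:obj} converge to those of
\[
2(2-\tau_0)s-6m_0^2-6e^{-2\tau_0}m_1^2-\tfrac12(1+e^{-2\tau_0})s^2 .
\]
Its maximizer has $m_0=m_1=0$ and $s>0$. If $L$ is constant, the limit is
\[
4s-s^2-\tfrac{(m_1-m_0)^2}{L^2}-\sum_{i=0}^1\big(2m_i^2+4(\tfrac sL-m_i)^2\big).
\]
Its maximizer has $m_0=m_1=2s/(3L)$ and $s>0$.

Both limits are strictly concave quadratics, so the maximizers converge. In both cases, $\pi(0)=m_0+s_0/2$ and $\pi(L-1)=m_1-s_1/2$ have negative limits, and $s$ has a positive limit. Eventually, $\pi$ is convex and negative at $0$ and $L-1$, hence on $[0,L-1]$. This gives \eqref{eq:allneg}, a contradiction. \hfill$\square$

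\subsection{Proof of Lemma~\ref{le:poly}}\label{ap:poly}
It suffices to find $\pi_0$ of degree at most $n-1$ that satisfies the sum or integral inequality and vanishes at $m-1$, respectively $T$. Then $\pi(t)=\pi_0(t)-\epsilon(1+t)^{n-1}$ has all the required properties for small $\epsilon>0$. For the first part, we take
\[
\pi_0(j)\rho^j=(j-m+1)f_j,
\]
where $f_j$ is $\rho^j$ times a polynomial of degree at most $n-2$.

If $m<(n-1)/(1-\rho)$, let $f_j=\binom j{n-2}\rho^j\ge0$. The mean of $j$ under these weights is $(n-1)/(1-\rho)-1>m-1$. Hence $\sum_{j\ge0}\pi_0(j)\rho^j>0$. As $\pi_0(j)\le0$ for $0\le j<m$, this is the required inequality.

If $m<\mu\underline n$, then $\underline n>0$, and so $\sqrt{n\ln n}\ge3$. Put
\[
\theta=\tfrac12\sqrt{\tfrac{\ln n}n},\qquad k=\lceil2\sqrt{n\ln n}\rceil,\qquad a=n-2-k .
\]
Then $k\ge4\theta n$ and $\gamma\triangleq a-m/\mu\ge2\sqrt{n\ln n}\ge6$. Define
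\[
F(z)=\sum_{j\ge0}f_jz^j=\frac{1-\rho}{1-\rho z}\,b(z)^a\Big(\frac{1+b(z)}2\Big)^k .
\]
This is a polynomial of degree at most $n-2$ divided by $(1-\rho z)^{n-1}$, so $f_j$ has the required form. Since $b(1)=1$ and $b'(1)=\mu$, we have $\sum_jf_j=1$ and $\sum_jjf_j\ge a\mu$. Thus
\begin{equation}\label{eq:total}
\sum_{j\ge0}\pi_0(j)\rho^j\ge\mu\gamma\ge6\mu .
\end{equation}

Next, $b$ maps the disk $|z|\le1/\nu$ into the disk with diameter $[-1,\frac{1-\theta}{1+\theta}]$. On the boundary of the latter, write $1+w=\frac2{1+\theta}e^{i\varphi}\cos\varphi$. With $c=\cos^2\varphi$ and $\kappa=4\theta/(1+\theta)^2$,
\[
|w|^{2a}\,\big|\tfrac{1+w}2\big|^{2k}\le(1-\kappa c)^ac^k\le(1-\kappa)^a=\Big(\frac{1-\theta}{1+\theta}\Big)^{2a}.
\]
The second inequality holds because $k\ge\kappa(a+k)$ makes $(1-\kappa c)^ac^k$ increasing on $[0,1]$. The first factor of $F$ has modulus at most one on the unit disk. By the maximum principle, $|F|\le e^{-2a\artanh\theta}$ on $|z|=1/\nu$. Lemma~\ref{le:bd} for $F(z/\nu)$ and \eqref{eq:mobius} now give
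\[
\sum_{j<m}|f_j|\le2n\,\nu^me^{-2a\artanh\theta}\le2n\,e^{-2\theta\gamma}\le\frac2n .
\]
Hence $\sum_{j<m}|\pi_0(j)|\rho^j\le2m/n\le2\mu$. Together with \eqref{eq:total}, this yields
\begin{equation}\label{eq:margin}
\sum_{j\ge m}\pi_0(j)\rho^j\ge4\mu\ge2\sum_{j<m}|\pi_0(j)|\rho^j,
\end{equation}
which proves the first part.

For the second part, if $T<n-1$, take $\pi_0(t)=t^{n-2}(t-T)$. It is nonpositive on $[0,T]$, and $\int_0^\infty\pi_0(t)e^{-t}dt=(n-2)!\,(n-1-T)>0$.

If $T<2\underline n$, let $\rho=e^{-h}$ and $m=\lfloor T/h\rfloor$. Since $\mu\ge2/h$, \eqref{eq:margin} applies for small $h$. Scale the polynomials $t\mapsto\pi_0(t/h)$ by positive factors to unit coefficient norm, and pass to a convergent subsequence as $h\to0$. The limit is nonzero and vanishes at $T$. The Riemann sums in \eqref{eq:margin} converge, so the integral over $[T,\infty)$ is at least twice the positive integral of the modulus over $[0,T]$. \hfill$\square$

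\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Define $g(p)\triangleq\min_{z\in\mathcal Z}p^\top z$. Since $x^\star=\sum_{j\ge0}A^jB$,
\[
g(p)=\sum_{j\ge M}p^\top A^jB-\sum_{j=0}^{M-1}|p^\top A^jB|-\max_{x\in\mathcal X_f}p^\top x .
\]
The idea is to make $\Pi$ much smaller in one prescribed direction than in all others, which forces $p^\star$ into that direction.

\emph{Step 1: A concentration argument.} Consider a sequence of pairs $(\Pi,\mathcal Z)$ and of unit vectors $p\to p^\circ$ such that
\begin{itemize}
\item[(i)] $\mathcal Z\subseteq c\mathbb B$ and $g(p)\ge\delta$ for fixed $c,\delta>0$;
\item[(ii)] every sequence of unit vectors $v$ with $\|v\|_\Pi=O(\|p\|_\Pi)$ has no limit points other than $\pm p^\circ$.
\end{itemize}
We claim that $v\triangleq p^\star/\|p^\star\|\to p^\circ$. Indeed,
\[
\delta\le p^\top z^\star\le\|p\|_\Pi\|p^\star\|_\Pi,\qquad
\|v\|_\Pi\|p^\star\|_\Pi=v^\top z^\star\le c .
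\]
Thus $p^\star\ne0$ and $\|v\|_\Pi\le(c/\delta)\|p\|_\Pi$, so (ii) applies. The limit point $-p^\circ$ is excluded because $(v+p)^\top z^\star\ge\delta$ and $z^\star$ is bounded.

\emph{Step 2: The first part.} Let $A$ be the Jordan block with eigenvalue $\rho$, and let $(A,B)$ be controllable. Take $\pi$ from Lemma~\ref{le:poly} with $m=M+M_f$. After a positive scaling of $\pi$, there is a unit vector $p^\circ$ with
\[
(p^\circ)^\top A^jB=\pi(j+M_f)\rho^{j+M_f},\qquad j\in\mathbb Z .
\]
In particular, $(p^\circ)^\top A^{M-1}B<0$. Let $2\delta$ be the difference of the two sums in Lemma~\ref{le:poly}. Since $\mathcal X_{M_f}=\sum_{j=1}^{M_f}A^{-j}B\,\mathbb U$, condition (i) holds with $p=p^\circ$ for all $\mathcal X_f\subseteq\mathcal X_{M_f}+\delta\mathbb B$.

Put $\Phi=(A^L)^\top$. The vectors $p^\circ,\Phi p^\circ,\Phi^2p^\circ$ correspond to nonzero multiples of the shifts of $\pi$ by $0,L,2L$. They are linearly independent because $\deg\pi\ge2$. Let $S_0$ be the orthogonal projector with kernel $\mathrm{span}(p^\circ,\Phi p^\circ)$, and choose
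\[
C=(S_0+\epsilon I)^{-1/2},\qquad D=0 .
\]
For $l=1$ we have $S=S_0+\epsilon I$, and hence $\|p^\circ\|_\Pi^2=O(\epsilon)$. As $\epsilon\to0$, a limit point $v$ in (ii) satisfies $S_0v=S_0\Phi v=0$. By the linear independence, $v=\pm p^\circ$.

Step 1 therefore applies to every sequence with $\epsilon\to0$ and arbitrary sets $\mathcal X_f$ as above. Consequently, one sufficiently small $\epsilon$ gives \eqref{eq:sign} with $k=0$ for all these sets at once. Proposition~\ref{pr:crit} completes this part.

\emph{Step 3: The second part.} Write $n=2k+1$. Let $A_c$ be the companion matrix of $(s+1)^n$ with ones on the superdiagonal, and let $C=e_1^\top$ and $D=0$. Then $CA_c^j=e_{j+1}^\top$ for $j<n$. The map $p\mapsto\phi_p$, where $\phi_p(t)=p^\top e^{tA_c}e_n$, is a bijection onto the space $\mathcal E$ of functions $e^{-t}\chi(t)$ with $\chi$ a polynomial of degree less than $n$.

The vectors $e_n,A_ce_n,\dots,A_c^{k-1}e_n$ span the last $k$ coordinates. The last $k$ entries of $e^{\tau A_c^\top}p$ thus vanish exactly when $\phi_p$ has a zero of order at least $k$ at $\tau$. For $\tau>0$, this happens at both $0$ and $\tau$ exactly for the multiples of the unit vector $p(\tau)$ defined by
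\[
\phi_{p(\tau)}(t)=c(\tau)\,t^k(t-\tau)^ke^{-t},\qquad c(\tau)>0 .
\]

Let $p^\circ=p(T)$. The polynomial factor of $\phi_{p^\circ}$ has degree $n-1$, so the derivatives of $\phi_{p^\circ}$ span $\mathcal E$. We can therefore choose $B_c$ with
\[
(p^\circ)^\top e^{tA_c}B_c=\pi(t)e^{-t},
\]
where $\pi$ is given by the second part of Lemma~\ref{le:poly}. Since $\deg\pi=n-1$, the pair $(A_c,B_c)$ is controllable. The sampled plant has $A=e^{hA_c}$ and $B=\int_0^he^{tA_c}B_c\,dt$. It is controllable and observable because the poles are real.

Let $3\delta$ be the difference of the two integrals in Lemma~\ref{le:poly}. Take $h\to0$, $p=p(Lh)$, and arbitrary $\mathcal X_f\subseteq\delta\mathbb B$. The sets $\mathcal Z$ are uniformly bounded, and the two sums in $g(p)$ converge to these integrals. Hence (i) holds for small $h$.

Taylor expansion gives $\mathcal O_l=(\mathcal V+O(h))D_h$, where $\mathcal V=[i^j/j!]_{i,j=0}^{n-1}$ is invertible and $D_h=\mathrm{diag}(1,h,\dots,h^{n-1})$. Up to factors bounded above and below, $\|v\|_\Pi$ therefore equals
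\[
\|D_h^{-1}v\|+\|D_h^{-1}e^{LhA_c^\top}v\| .
\]
It follows that $\|p\|_\Pi=O(h^{-k})$. Conversely, if $\|v\|_\Pi=O(h^{-k})$, the last $k$ entries of $v$ and of $e^{LhA_c^\top}v$ are $O(h)$. This proves (ii). By Step 1,
\[
\frac{(p^\star)^\top A^{M-1}B}{h\|p^\star\|}\to(p^\circ)^\top e^{TA_c}B_c=\pi(T)e^{-T}<0 .
\]
Proposition~\ref{pr:crit} applies for all small $h$, uniformly in $\mathcal X_f$. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:return}}\label{ap:return}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and define
\[
\Theta(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz}=\sum_{j\ge0}\vartheta_jz^j .
\]
The coefficients are real, and $\Theta(A)=0$ by the Cayley--Hamilton theorem. On the unit circle $\Theta(z)\Theta(1/z)=1$, so
\[
z^m-\Theta(z)\sum_{j\le m}\vartheta_jz^{m-j}=\Theta(z)\sum_{j>m}\vartheta_jz^{m-j}.
\]
The left side is an absolutely convergent power series $\sum_{i\ge0}c_iz^i$. Substituting $A$ into it gives
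\begin{equation}\label{eq:power}
A^m=\sum_{i\ge0}c_iA^i .
\end{equation}
The right side shows that $\eta\triangleq\sum_i|c_i|\le\sum_j|\vartheta_j|\sum_{j>m}|\vartheta_j|$.

On $|z|=\nu$, the $i$th factor of $\Theta$ has modulus at most $(\nu-|\lambda_i|)/(1-|\lambda_i|\nu)\le b(\nu)$. Applying Lemma~\ref{le:bd} to $\Theta(z)$ and $\Theta(\nu z)$ and using \eqref{eq:mobius}, we obtain
\[
\eta\le(2n+1)^2\exp\big(2n\artanh\theta-2\theta m/\mu\big).
\]
Choose $\theta=1/(1+a)$ with $a=(n/\Lambda)^{1/3}$. Then
\[
\frac{\artanh\theta}\theta\le1+\frac{\theta^2}{3(1-\theta^2)}\le1+\frac1{3a^2},
\]
and therefore
\[
\frac{2n\artanh\theta+\Lambda}{2\theta}\le n+\tfrac56n^{1/3}\Lambda^{2/3}+\tfrac12\Lambda<\frac m\mu .
\]
Hence $\eta<1/(1+\varsigma)$.

Fix $p\ne0$ and put $q_j=\max_{u\in\mathbb U}|p^\top A^jBu|$. By \eqref{eq:power}, $q_{m+j}\le\sum_i|c_i|q_{i+j}$. Summing over $j\ge0$ gives $\sum_{j\ge m}q_j\le\eta\sum_{j\ge0}q_j$. Since $m\ge n$, controllability implies $\sum_{j<m}q_j>0$. Using $\eta/(1-\eta)<1/\varsigma$, we conclude that
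\begin{align*}
\max_{x\in\mathcal R_\infty}p^\top A^mx&\le\sum_{j\ge m}q_j<\frac1\varsigma\sum_{j<m}q_j\\
&\le\sum_{j<m}\max_{u\in\mathbb U}(-p^\top A^jBu).
\end{align*}
The last expression is the support function of $-\sum_{j<m}A^jB\,\mathbb U$. Thus $A^m\mathcal R_\infty$ lies in the interior of this set, whose preimage under $A^m$ is $\mathcal X_m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
\emph{Step 1: The nominal value function.} Let $V(x)$ be the least value of the stage and terminal costs in \eqref{eq:mpc} over true trajectories from $x$ that satisfy the input and terminal constraints. The function $V$ is convex. It is finite on $\mathcal X_{M+M_f}$ because $\mathcal X_{M_f}\subseteq\mathcal X_f$.

By Lemma~\ref{le:return}, there is $\delta\in(0,1]$ such that $\mathcal K=\mathcal R_\infty+\delta\mathbb B$ lies in the interior of $\mathcal X_{M+M_f}$. Hence $V$ is continuous on the compact set $\mathcal K$. By observability, the stage costs over any $l$ steps from $x$ sum to at least $c_1\|x\|^2$ for some $c_1>0$. Moreover, $V(x)\le c_2\|x\|^2$ on $\mathcal K$ for some $c_2>c_1$. Near the origin this follows from a deadbeat input, as $M\ge n$, and elsewhere from boundedness.

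\emph{Step 2: Entering $\mathcal K$.} Split the trajectory into the free response to $\xi_0$ and the response to the inputs applied from time $0$. Stability of $A$ gives $c_0>0$ and $\lambda_0\in(0,1)$ such that, with $a_t=c_0\lambda_0^t\|\xi_0\|$,
\[
x_t\in\mathcal R_\infty+a_t\mathbb B,\qquad\|\xi_t\|\le c_0+a_t .
\]
Let $t_0$ be the first time with $a_t\le\delta$. For $t\ge t_0$, we have $x_t\in\mathcal K$ and $\|\xi_t\|\le c_0+1$. For $1\le t\le t_0$, we have $a_t>\lambda_0\delta$. Thus, for a constant $c_3$,
\begin{equation}\label{eq:entry}
\|\xi_t\|\le c_3\lambda_0^t\|\xi_0\|,\qquad0\le t\le t_0 .
\end{equation}

\emph{Step 3: Decrease on $\mathcal K$.} We claim that, for $t\ge t_0$,
\begin{equation}\label{eq:dec}
V(x_{t+1})\le V(x_t)-\|u_t\|_R^2-\|y_t\|_Q^2+\omega(\bar\varepsilon),
\end{equation}
where $\omega\ge0$ is bounded, independent of the noise and of $\xi_0$, and tends to zero with $\bar\varepsilon$. All other terms in \eqref{eq:dec} are uniformly bounded. If the claim fails, the inequality without $\omega$ is violated by a fixed amount along a sequence with $\bar\varepsilon\to0$, $\xi_t\to\xi$, and $x_t\to x\in\mathcal K$.

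Extend $\xi_t$ by the nominal optimal trajectory from $x_t$. By Lemma~\ref{le:willems}, it is generated from the noise-free data by a bounded $\bar\alpha$. It therefore gives a feasible point of \eqref{eq:mpc} with $\bar\sigma=O(\bar\varepsilon)$. By \eqref{eq:weights}, the optimal cost is at most $V(x)+o(1)$. Consequently, $(\bar u^*,\bar y^*)$ is bounded, $\bar\sigma^*\to0$, and $\|E\bar\alpha^*\|^2=O(\bar\varepsilon^2/w_\alpha)\to0$.

A subsequence of $(\bar u^*,\bar y^*)$ thus converges to a true trajectory that extends $\xi$, satisfies the constraints, and costs at most $V(x)$. Let $(u,y)$ be its sample at time $0$. Shifting it and appending the terminal controller gives
\[
V(Ax+Bu)\le V(x)-\|u\|_R^2-\|y\|_Q^2 .
\]
Since $V$ is continuous on $\mathcal K$, this contradicts the fixed violation.

\emph{Step 4: Conclusion.} Summing \eqref{eq:dec} over $l$ steps gives
\[
V(x_{t+l})\le(1-c_1/c_2)V(x_t)+l\,\omega(\bar\varepsilon),\qquad t\ge t_0 .
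\]
By \eqref{eq:dec}, both $V(x_{t+1})$ and the stage cost at time $t$ are at most $V(x_t)+\omega(\bar\varepsilon)$. Also, $V(x_{t_0})=O(\|\xi_{t_0}\|^2)$. Each sample in $\xi_t$ either belongs to $\xi_{t_0}$ or is bounded through one of these stage costs. Hence there are $c_4>0$ and $\lambda_1\in(0,1)$ with
\[
\|\xi_t\|\le c_4\lambda_1^{t-t_0}\|\xi_{t_0}\|+c_4\sqrt{\omega(\bar\varepsilon)},\qquad t\ge t_0 .
\]
The last term is bounded and vanishes as $\bar\varepsilon\to0$, so it is dominated by a $\mathcal K_\infty$ function. Together with \eqref{eq:entry}, this proves \eqref{eq:gpes} with $\lambda=\max\{\lambda_0,\lambda_1\}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{RMD} J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill, 2020.
\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, pp. 325--329, 2005.
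\bibitem{Coulson} J. Coulson, J. Lygeros, and F. D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. Eur. Control Conf.}, 2019, pp. 307--312.
\bibitem{B20} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 4, pp. 1702--1717, 2021.
\bibitem{B21} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``On the design of terminal ingredients for data-driven MPC,'' \emph{IFAC-PapersOnLine}, vol. 54, no. 6, pp. 257--263, 2021.
\bibitem{B22} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Stability in data-driven MPC: An inherent robustness perspective,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022, arXiv:2205.11859.
\bibitem{Bongard} J. Bongard, J. Berberich, J. K\"ohler, and F. Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 5, 2023.
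\bibitem{Overview} J. Berberich and F. Allg\"ower, ``An overview of systems-theoretic guarantees in data-driven model predictive control,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 8, 2025.
\bibitem{YBWS} Z. Yang, N. Bai, P. Wang, and L. Shi, ``A unified framework for robust data-driven model predictive control with terminal ingredients,'' arXiv:2610.04900, 2026.
\bibitem{RM} J. B. Rawlings and K. R. Muske, ``The stability of constrained receding horizon control,'' \emph{IEEE Trans. Autom. Control}, vol. 38, no. 10, pp. 1512--1516, 1993.
\bibitem{ZM} A. Zheng and M. Morari, ``Stability of model predictive control with mixed constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 10, pp. 1818--1823, 1995.
\bibitem{KZ} J. K\"ohler and M. N. Zeilinger, ``A model predictive control framework with robust stability guarantees under unbounded disturbances,'' arXiv preprint.
\bibitem{Lofberg} J. L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
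\bibitem{BD} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Syst. Control Lett.}, vol. 9, no. 1, pp. 1--6, 1987.
\bibitem{SRW} O. Szehr, D. Reeb, and M. M. Wolf, ``Spectral convergence bounds for classical and quantum Markov processes,'' \emph{Commun. Math. Phys.}, vol. 333, 2015.
\bibitem{SZ} O. Szehr and R. Zarouf, ``$l_p$-norms of Fourier coefficients of powers of a Blaschke factor,'' \emph{J. Anal. Math.}, vol. 140, 2020.
\end{thebibliography}

\end{document}
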